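# A Short Proof of the Range Theorem for Near-Optimal Actions in Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Simulation can supply a decision maker with all the actions of a Markov decision process (MDP) that are statistically indistinguishable from an optimal one. Marrero, Lavieri, Tewari, Sussman, and Hayward proposed such a method and gave conditions under which its output eventually forms a range, up to a tolerance $\epsilon$. Their analysis relies on limit theorems for the estimated variances and critical values. We show that these limits are unnecessary, because it is enough that the margin of the test tends to zero. The resulting proof needs only Hoeffding's inequality and the Borel–Cantelli lemma from probability. It removes the hypothesis of monotone variances and identifies the range. Lastly, we determine what the associated confidence bounds cover, and show by example that the tolerance cannot be set to zero.

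*Key words:* Markov decision processes, simulation, multiple comparisons with a control, batch means, monotonicity

## 1. Introduction

MDP models usually recommend one action in each state. A clinician may prefer a list of comparable treatments, particularly one with no gaps between its weakest and strongest entries. Marrero et al. (2021) build such lists in two stages. Simulation-based backwards induction (SBBI) estimates the action values. Simulation-based multiple comparisons with a control (SBMCC) then retains every action whose estimated loss against a control is within a data-driven margin.

Their paper has three theorems. Theorem 1 states that SBBI is consistent. Theorem 2 states that the SBMCC output is eventually a set of $\alpha$-nonsignificant actions. Theorem 3 states that, in a monotone model, this output is eventually an $\epsilon$-range of $\alpha$-nonsignificant actions. The third result builds on the other two and gives the paper its title. We regard it as the main theorem and call it the *range theorem*.

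The term "$\epsilon$-range" is not formally defined there. We adopt the meaning used in the original proof: the inequality that defines membership is allowed an additive slack $\epsilon$.

### 1.1. Contributions

1. **We give a short, self-contained proof of the range theorem.** The estimation errors and the margins both vanish. Hence the test with slack $\epsilon$ eventually retains exactly the actions that are at least as good as the control. These actions form an interval because the action values are monotone.
2. **We weaken the hypotheses.** The original assumption on variances is not needed, nor is any monotonicity in time. The control may be any action, and the number of batches may stay fixed or grow at any rate.
3. **We show which stronger readings are false.** The conclusions hold without slack when the control is the unique optimal action. With ties, the zero-slack versions of Theorems 2 and 3 can both fail. The coverage claim behind Theorem 2 can also fail, and we prove a corrected version.

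### 1.2. Organization of the Paper

Section 2 discusses earlier work. Sections 3 and 4 contain the model and definitions, and Section 5 states the results. Section 6 presents the counterexample, and Section 7 concludes. Proofs are in Appendix A, where Sections A.1–A.3 form the complete proof of the range theorem.

## 2. Literature Review

Three areas bear on this paper: (1) set-valued recommendations, (2) simulation-based dynamic programming, and (3) inference from simulation output.

Fard and Pineau (2011) studied sets of actions with a prescribed loss in value, and Song and Marrero (2026) considered such sets under model uncertainty. Marrero (2022) applied statistical comparisons to the actions of a given reference policy. The only proof of the range theorem known to us is that of Marrero et al. (2021). It uses almost sure limits of variance estimators (their Lemma 5) and an ordering of the variances. Its nonsignificance clause passes through the Glivenko–Cantelli theorem, the central limit theorem, Pólya's theorem, and convergence of sample quantiles. We replace these steps by one upper bound on the margin.

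Our other ingredients are standard. The error recursion behind Proposition 1 is the usual one for sampled value iteration (Kearns and Singh 1999; see also Haskell et al. 2016). The use of the smallest gap between finitely many values follows Kleywegt et al. (2002), as does Corollary 1 of Marrero et al. (2021). Monotonicity of value functions by partial summation is classical (Puterman 2014, Section 4.7). Monotonicity in the action is also the first step of the original proof.

Multiple comparisons with a control originate with Dunnett (1955). Our supplementary coverage result is a subsampling argument in the manner of Politis and Romano (1994), using the two-copy device of Hoeffding (1952). Milz and Shapiro (2025) describe how sampling error propagates from later epochs. Yue et al. (2026) condition on the estimated continuation values, as we do, and show that the ordinary sample variance omits this error. Our example of undercoverage is an instance of that phenomenon.

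## 3. Overview and Background

### 3.1. Markov Decision Processes

We use the following notation:

- $t\in\{1,\dots,T\}$: time period, with decisions made for $t<T$.
- $\mathcal S=\{1,\dots,S\}$ and $\mathcal A=\{1,\dots,A\}$: states and actions.
- $\omega$: a disturbance, uniform on $[0,1]$.
- $f_{t+1}(s,a,\omega)$: the next state, with tail probabilities $\bar p_t(j|s,a)=\mathbb P(f_{t+1}(s,a,\omega)\ge j)$.
- $r_t(s,a,\omega)$: the reward, with mean $\rho_t(s,a)$. The terminal reward $r_T$ does not depend on $a$.
- $\gamma\in(0,1]$: the discount factor.

The action values and values are
$$Q_t(s,a)=\mathbb E\big[r_t(s,a,\omega)+\gamma v_{t+1}(f_{t+1}(s,a,\omega))\big],\qquad v_t(s)=\max_a Q_t(s,a),$$
where the continuation term is zero at $t=T$.

SBBI (Algorithm 1 of Marrero et al. 2021) works backwards in time. It draws $N$ fresh independent disturbances for each $(t,s,a)$ and computes
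$$Q^n_t(s,a)=r_t(s,a,\omega^n)+\gamma\hat v_{t+1}(f_{t+1}(s,a,\omega^n)),$$
$$\hat Q_t(s,a)=\frac1N\sum_{n=1}^N Q^n_t(s,a),\qquad \hat v_t(s)=\max_a\hat Q_t(s,a).$$
At $t=T$ the continuation term is again zero, and all actions share one sample. Known terminal values correspond to a deterministic $r_T$.

### 3.2. Multiple Comparisons With a Control

Fix $t<T$, a state $s$, and $\alpha\in(0,1)$. We suppress them in the notation where possible. Let $c\in\mathcal A$ be the control.

SBMCC splits the $N=MK$ observations into $M\ge2$ batches of size $K\ge2$. Let $\bar Q^m(a)$ and $\bar\sigma_m^2(a)$ be the sample mean and sample variance of batch $m$. Define
$$\hat\zeta^2(a)=\frac1{M-1}\sum_{m=1}^M\big(\bar Q^m(a)-\hat Q(a)\big)^2,\qquad
\bar\psi^m(a)=\frac{[\bar Q^m(c)-\hat Q(c)]-[\bar Q^m(a)-\hat Q(a)]}{\sqrt{[\bar\sigma_m^2(c)+\bar\sigma_m^2(a)]/K}}.$$
The critical value $\hat d$ is the $\lceil(1-\alpha)M\rceil$-th smallest of the $M$ numbers $\max_a\bar\psi^m(a)$. The *margin* of action $a$ is
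$$w(a)=\hat d\,\sqrt{[\hat\zeta^2(c)+\hat\zeta^2(a)]/M}.$$

This procedure imitates an ideal test. Let $\hat\sigma^2(a)$ be the sample variance of all $N$ observations, and put
$$\psi(a)=\frac{[\hat Q(c)-Q(c)]-[\hat Q(a)-Q(a)]}{\sqrt{[\hat\sigma^2(c)+\hat\sigma^2(a)]/N}}.$$
The ideal critical value is $d=\inf\{x:\mathbb P(\max_a\psi(a)\le x)\ge1-\alpha\}$, and the *ideal margin* is
$$w^\circ(a)=d\,\sqrt{[\hat\sigma^2(c)+\hat\sigma^2(a)]/N}.$$
We set $0/0=0\cdot\infty=0$, and $x/0=\pm\infty$ according to the sign of $x\neq0$. The term $a=c$ shows that $\hat d\ge0$ and $d\ge0$.

Let $\sigma_a^2$ be the variance of $r_t(s,a,\omega)+\gamma v_{t+1}(f_{t+1}(s,a,\omega))$. Call $c$ *nondegenerate* if $\sigma_c^2+\sigma_a^2>0$ for all $a\ne c$. Marrero et al. (2021) use this condition implicitly when they divide by these quantities and take normal limits. Without it, the denominator of $\psi$ can vanish identically. We need it only for statements about the ideal test or about coverage.

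## 4. Ranges of Near-Optimal Actions

For $\epsilon\ge0$, let
$$\Pi_\epsilon=\{a:\hat Q(c)-\hat Q(a)\le w(a)+\epsilon\},\qquad
\Pi^\circ_\epsilon=\{a:\hat Q(c)-\hat Q(a)\le w^\circ(a)+\epsilon\}.$$
The output of SBMCC is $\Pi=\Pi_0$. For an optimal control, $\Pi^\circ=\Pi_0^\circ$ is the set of $\alpha$-nonsignificant actions in Definition 1 of Marrero et al. (2021).

The set $\Pi$ automatically has the form required by that definition, with quantile $\hat d$ and variance estimates $K\hat\zeta^2$. We ask for more, namely agreement with the ideal set.

**Definition 1.** For an optimal control, $\Pi$ is *$\alpha$-nonsignificant up to $\epsilon$* if $\Pi\subseteq\Pi^\circ_\epsilon$ and $\Pi^\circ\subseteq\Pi_\epsilon$.

**Definition 2.** A set of actions is a *range* if it contains every action lying between two of its members. The set $\Pi$ is an *$\epsilon$-range* if every action lying between two of its members belongs to $\Pi_\epsilon$.

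Both $\epsilon$-properties persist when $\epsilon$ increases, so it suffices to prove them for small $\epsilon$.

Simulation runs are indexed by $(M,K)$. A statement holds *with probability 1 for $N$ large enough* if, for some constant $K_0$, it almost surely holds for all but finitely many runs with $K\ge K_0$. This includes the original regime $M,K\to\infty$. Different runs may reuse or redraw their samples.

## 5. Solution Approach

We bound the estimation error first and the margin second. The range theorem follows from these two bounds.

### 5.1. Analysis of the SBBI Algorithm

**Assumption 1.** *All rewards lie in $[0,R]$ for some $0<R<\infty$.*

Write $\kappa=TR$, so that all values and observations lie in $[0,\kappa]$. Let $\Delta_t=\max_{s,a}|\hat Q_t(s,a)-Q_t(s,a)|$ and $\Delta=\max_t\Delta_t$.

**Proposition 1.** *Under Assumption 1, for every $x>0$,*
$$\mathbb P(\Delta>x)\le2TSA\exp\{-2Nx^2/(T\kappa)^2\}.$$
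*Consequently $\Delta\to0$ almost surely as $N\to\infty$.*

This contains Theorem 1 of Marrero et al. (2021). Since $\mathcal A$ is finite, it also shows that a control chosen by a pilot run of SBBI is almost surely optimal once the pilot is large enough.

### 5.2. Analysis of the SBMCC Algorithm

**Proposition 2.** *Suppose Assumption 1 holds.*

*(i) With probability 1 for $N$ large enough, $0\le w(a)\le16\kappa(\log N)^2/\sqrt N$ for all $a$ and $c$.*

*(ii) If $c$ is nondegenerate, then $\max_a w^\circ(a)\to0$ as $N\to\infty$.*

This is all that the range theorem requires of the two tests. In particular, we do not need $\hat d$ to converge.

### 5.3. Asymptotic Structural Properties

**Assumption 2.** *(a) At every period, the mean rewards are nonincreasing in the current state and the tail probabilities are nondecreasing in the current state. (b) At the given $(t,s)$, the actions are ordered so that $\rho_t(s,a)$ is nondecreasing in $a$ and each $\bar p_t(j|s,a)$ is nonincreasing in $a$.*

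Part (a) is the portion of the original Assumption 2 that concerns states. Part (b) is the original Assumption 5.

Let $U_c=\{a:Q(a)\ge Q(c)\}$. When $c$ is optimal, $U_c$ is the set of optimal actions. Let $\delta$ be the smallest positive difference between two of the values $Q(a)$, with $\delta=\infty$ if they are all equal.

**Theorem 1 (range theorem).** *Suppose Assumption 1 holds, and let $0<\epsilon<\delta$. With probability 1 for $N$ large enough, the following hold for every control $c$.*

*(i) $c\in\Pi\subseteq\Pi_\epsilon=U_c$.*

*(ii) If $c$ is nondegenerate, then $c\in\Pi^\circ\subseteq\Pi^\circ_\epsilon=U_c$. If $c$ is also optimal, $\Pi$ is therefore $\alpha$-nonsignificant up to $\epsilon$.*

*(iii) Under Assumption 2, $\Pi_\epsilon$ is a range, and hence $\Pi$ is an $\epsilon$-range.*

This gives Theorem 3 of Marrero et al. (2021) without their Assumption 3 on variances. Because it holds for all controls at once, it applies however the control is selected. If $c$ is the unique optimal action, the sets in (i) and (ii) all equal $\{c\}$, and no slack is needed.

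### 5.4. Asymptotic Coverage

The result in this subsection is not used for Theorem 1. Let $\mu_a=\mathbb E[Q^n(a)\mid\hat v_{t+1}]$. Let $G_1,\dots,G_A$ be independent standard normal variables, and let $H$ be the distribution function of
$$W=\max_{a\ne c}\frac{\sigma_cG_c-\sigma_aG_a}{\sqrt{\sigma_c^2+\sigma_a^2}}.$$

**Proposition 3.** *Suppose Assumption 1 holds, $A\ge2$, and $c$ is fixed and nondegenerate. Put $q=H^{-1}(1-\alpha)$. As $M,K\to\infty$:*

*(i) $\hat\sigma^2(a)\to\sigma_a^2$, $K\hat\zeta^2(a)\to\sigma_a^2$, and $\hat d\to\max(q,0)$ in probability;*

*(ii) $\mathbb P\big(\mu_c-\mu_a\ge\hat Q(c)-\hat Q(a)-w(a)\text{ for all }a\big)\to\max\{1-\alpha,H(0)\}$, which equals $1-\alpha$ when $\alpha\le1/2$.*

If the continuation values are known, then $\mu_a=Q(a)$ and the bounds cover the true differences. Otherwise they cover the differences computed from $\hat v_{t+1}$.

## 6. Case Study: A Model With Tied Actions

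Take $T=3$, $\gamma=1$, $S=A$, and terminal reward zero. From any state, action $a$ leads to state $A+1-a$. Its reward is $A+B$ at epoch 1 and $a+B$ at epoch 2, where $B$ is a fresh fair coin with values in $\{0,1\}$.

Nothing depends on the current state, and the transitions do not depend on time. Mean rewards are nonincreasing in time and nondecreasing in the action. Every immediate reward has variance $1/4$, and the transitions are deterministic. Thus all hypotheses of the original range theorem hold. Every action is optimal at epoch 1.

**Proposition 4.** *In this model, let $t=1$, $c=A$, $\alpha=0.05$, and $M,K\to\infty$.*

*(i) If $A=3$, then $\mathbb P(\Pi=\{1,3\})$ has a positive limit.*

*(ii) If $A=2$, then $\mathbb P(1\in\Pi^\circ)\to0.95$, whereas $\mathbb P(1\in\Pi)\to\Phi\big(\Phi^{-1}(0.95)/\sqrt2\big)\approx0.878$. Here $\Phi$ is the standard normal distribution function.*

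An event that holds with probability 1 for $N$ large enough has probability tending to 1. Part (i) therefore rules out replacing "$\epsilon$-range" by "range," and part (ii) rules out the exact identity $\Pi=\Pi^\circ$.

When $A=2$, the event $\{1\in\Pi\}$ is also the event that the confidence bound covers the true difference, which is zero. So the coverage of true differences asserted in Proposition 5 of Marrero et al. (2021), and used for their Theorem 2, does not hold in general.

## 7. Conclusions

The range theorem follows from consistent estimates, vanishing margins, and monotone action values. It does not depend on the calibration of the test. The proof also shows that, for an optimal control and any fixed $\alpha$, every suboptimal action is eventually discarded. Retaining such actions under a growing simulation budget would require a margin that does not vanish, such as a fixed tolerance in units of reward.

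## Appendix A: Proofs of Analytical Results

We use the inequality of Hoeffding (1963): if $\bar X$ is the average of $n$ independent variables taking values in an interval of length $L$, then
$$\mathbb P(|\bar X-\mathbb E\bar X|>x)\le2e^{-2nx^2/L^2}\qquad(x>0).\tag{1}$$
At most $N$ runs have $MK=N$. By the Borel–Cantelli lemma, events of probability $O(N^{-3})$ therefore occur almost surely in only finitely many runs.

### A.1. Proofs of Section 5.1

**Proof of Proposition 1.** Let $e_t$ be the largest error, over $(s,a)$, of the sample average formed with the true $v_{t+1}$ in place of $\hat v_{t+1}$. Each such average has $N$ independent terms in $[0,\kappa]$ with mean $Q_t(s,a)$.

Since $|\hat v_{t+1}-v_{t+1}|\le\Delta_{t+1}$, we have $\Delta_t\le e_t+\Delta_{t+1}$, where $\Delta_{T+1}=0$. Hence $\Delta\le T\max_te_t$. Applying (1) to the at most $TSA$ averages gives the bound, and Borel–Cantelli gives the convergence. □

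### A.2. Proofs of Section 5.2

We first standardize the observations. Let $\mu_a$ and $\tau_a\le\kappa$ be the mean and standard deviation of $Q^n(a)$ given $\hat v_{t+1}$.

**Lemma 1.** *Under Assumption 1, we can write $Q^n(a)=\mu_a+\tau_aZ_a^n$ almost surely. Given $\hat v_{t+1}$, the $Z^n_a$ are independent, are identically distributed in $n$, and have mean 0 and variance 1. Moreover, $|Z_a^n|\le C$ for a constant $C\ge1$ that depends only on the model.*

*Proof.* The disturbances at epoch $t$ are independent of $\hat v_{t+1}$. Whatever the value of $\hat v_{t+1}$, the function $\omega^n\mapsto Q^n(a)-\mu_a$ lies in the span of $r_t(s,a,\cdot)$ and the $S$ indicators $\mathbb 1\{f_{t+1}(s,a,\cdot)=j\}$. This is a fixed finite-dimensional subspace of $L^\infty[0,1]$. All norms on it are equivalent, so $\|\cdot\|_\infty\le C\|\cdot\|_2$ there, with one $C$ serving the finitely many $(t,s,a)$.

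Take $Z_a^n=(Q^n(a)-\mu_a)/\tau_a$ if $\tau_a>0$, and $Z_a^n=\operatorname{sign}(\omega^n-\tfrac12)$ otherwise. □

**Proof of Proposition 2.** (i) Put $\lambda=\log N$, and let $\bar Z_a^m$ be the mean of the $Z_a^n$ in batch $m$. Call a batch *regular* if, for every $a$, its $Z_a^n$ have sample variance at least $1/2$. We claim that, with probability 1 for $N$ large enough,
$$|\bar Z_a^m|\le\lambda/\sqrt K\ \text{ for all }m,a,\qquad\text{and at most }\alpha M\text{ batches are irregular.}\tag{2}$$

Condition on $\hat v_{t+1}$. By (1), the first assertion fails with probability at most $2AMe^{-\lambda^2/(2C^2)}$.

A batch is regular if, for every $a$, its average of $(Z_a^n)^2$ is at least $3/4$ and $|\bar Z_a^m|\le1/2$. By (1), it is irregular with probability $p\le4Ae^{-K/(8C^4)}$. The batches are conditionally independent. A union bound over sets of batches shows that the second assertion fails with probability at most
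$$2^Mp^{\alpha M}\le\big[2(4A)^\alpha e^{-\alpha K/(8C^4)}\big]^M\le e^{-\alpha N/(16C^4)},$$
provided $K$ is at least a constant $K_0$. Both failure bounds are nonrandom and $O(N^{-3})$, which proves the claim.

Now assume (2). Since $\hat Q(a)$ is the average of the batch means,
$$|\bar Q^m(a)-\hat Q(a)|\le2\lambda\tau_a/\sqrt K\qquad\text{for all }m,a.$$
This gives $\hat\zeta^2(a)\le8\lambda^2\kappa^2/K$. In each regular batch it also gives
$$|\bar\psi^m(a)|\le\frac{2\lambda(\tau_c+\tau_a)}{\sqrt{(\tau_c^2+\tau_a^2)/2}}\le4\lambda,$$
where $\bar\psi^m(a)=0$ if $\tau_c=\tau_a=0$. At least $(1-\alpha)M$ batches are regular, so $0\le\hat d\le4\lambda$. Therefore
$$0\le w(a)\le4\lambda\sqrt{16\lambda^2\kappa^2/(KM)}=16\kappa\lambda^2/\sqrt N.$$

(ii) Standard deviation is a seminorm, so $|\tau_a-\sigma_a|\le\Delta$. The bound on $p$, applied to the whole sample as one batch, shows that $\hat\sigma^2(a)\ge\tau_a^2/2$ for all $a$ with probability tending to 1. By nondegeneracy and Proposition 1, for $a\ne c$,
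$$\frac{|\psi(a)|}{\sqrt N}\le\frac{2\Delta}{\sqrt{\hat\sigma^2(c)+\hat\sigma^2(a)}}\to0\quad\text{in probability.}$$
The nonrandom quantile $d$ thus satisfies $d/\sqrt N\to0$. Since $\hat\sigma^2(a)\le2\kappa^2$, we obtain $0\le w^\circ(a)\le2\kappa d/\sqrt N\to0$. □

### A.3. Proofs of Section 5.3

**Proof of Theorem 1.** (i) By Propositions 1 and 2(i), with probability 1 for $N$ large enough,
$$\Big|\big[\hat Q(c)-\hat Q(a)-w(a)\big]-\big[Q(c)-Q(a)\big]\Big|<\min(\epsilon,\delta-\epsilon)\qquad\text{for all }a,c.$$
If $a\in U_c$, the second bracket is at most $0$, so the first is less than $\epsilon$. If $a\notin U_c$, the second bracket is at least $\delta$, so the first exceeds $\epsilon$. Hence $\Pi_\epsilon=U_c$. Also $\Pi\subseteq\Pi_\epsilon$ by definition, and $c\in\Pi$ because $w(c)\ge0$.

(ii) The same argument applies to $w^\circ$, by Proposition 2(ii).

(iii) Partial summation gives, for every decision epoch $u$ and state $i$,
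$$Q_u(i,a)=\rho_u(i,a)+\gamma v_{u+1}(1)-\gamma\sum_{j=2}^S\bar p_u(j|i,a)\,\big[v_{u+1}(j-1)-v_{u+1}(j)\big].\tag{3}$$
If $v_{u+1}$ is nonincreasing, the brackets are nonnegative. Assumption 2(a) then makes each $Q_u(\cdot,a)$ nonincreasing, and hence also their maximum $v_u$. Since $v_T$ is nonincreasing, backward induction shows that the brackets are nonnegative at every epoch.

Assumption 2(b) and (3) now show that $Q_t(s,a)$ is nondecreasing in $a$. Thus $U_c$ is a range. By (i), it contains $\Pi$ and equals $\Pi_\epsilon$, so $\Pi$ is an $\epsilon$-range. □

### A.4. Proofs of Section 5.4

**Proof of Proposition 3.** (i) Put $Y_a^m=\sqrt K\bar Z_a^m$ and $\bar Y=M^{-1}\sum_mY^m$. Given $\hat v_{t+1}$, the $Y_a^m$ are independent, with mean 0, variance 1, and fourth moment at most $3+C^4$. Lindeberg's central limit theorem and Chebyshev's inequality give the following limits:

- $(Y^1,Y^2)\Rightarrow(G,G')$ and $\sqrt M\,\bar Y\Rightarrow G$, where $G'$ is an independent copy of $G$.
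- The sample variances of the $Z_a^n$ in one batch, of all the $Z_a^n$, and of $Y_a^1,\dots,Y_a^M$ tend to 1 in probability.

Because $C$ is fixed, these limits hold conditionally along every sequence of values of $\hat v_{t+1}$. They therefore hold unconditionally. Since $\tau_a\to\sigma_a$, each of $\bar\sigma_m^2(a)$, $\hat\sigma^2(a)$, and $K\hat\zeta^2(a)$ tends to $\sigma_a^2$ in probability.

Let $W_m=\max_{a\ne c}\bar\psi^m(a)$. We have $\sqrt K[\bar Q^m(a)-\hat Q(a)]=\tau_a(Y_a^m-\bar Y_a)$, and $\bar Y\to0$ in probability. By Slutsky's theorem, $(W_1,W_2)$ converges in law to two independent copies of $W$.

The function $H$ is continuous, since $W$ is a maximum of finitely many standard normal variables. It is strictly increasing, since $W$ is a continuous function of $G$ that takes every real value.

Let $\hat H$ be the empirical distribution function of $W_1,\dots,W_M$. These variables are exchangeable, so
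$$\mathbb E\hat H(x)\to H(x),\qquad \mathbb E[\hat H(x)^2]=\mathbb P(W_1\le x,\,W_2\le x)+O(1/M)\to H(x)^2.$$
Thus $\hat H(x)\to H(x)$ in probability. Taking $x$ on either side of $q$ shows that the empirical $(1-\alpha)$-quantile tends to $q$. Its positive part is $\hat d$, because $\bar\psi^m(c)=0$.

(ii) With probability tending to 1, the denominators below are positive, and the coverage event is then
$$\max_{a\ne c}\frac{\sqrt M(\tau_c\bar Y_c-\tau_a\bar Y_a)}{\sqrt{K\hat\zeta^2(c)+K\hat\zeta^2(a)}}\le\hat d.$$
The left side converges in law to $W$. The probability therefore tends to $H(\max(q,0))=\max\{1-\alpha,H(0)\}$. Finally, $H(0)\le1/2$, because $W$ is bounded below by a standard normal variable. □

### A.5. Proofs of Section 6

**Proof of Proposition 4.** At epoch 2, every reward of action $A$ is at least every reward of the other actions. Hence $\hat v_2(j)$ equals $A$ plus an average of $N$ coins, independently over $j$.

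Different actions lead to different states. So $\hat Q_1(s,a)$ equals $2A$ plus two independent averages of $N$ coins, independently over $a$. Also $Q_1(s,a)=2A+1$. The central limit theorem gives
$$\sqrt N\big[\hat Q(a)-Q(a)\big]\Rightarrow G_a/\sqrt2\qquad\text{jointly in }a.$$
On the other hand, $\sigma_a^2=1/4$. By Proposition 3(i), $\hat d\to q>0$, and
$$\frac{\hat Q(c)-\hat Q(a)}{\sqrt{[\hat\zeta^2(c)+\hat\zeta^2(a)]/M}}\Rightarrow G_c-G_a\qquad\text{jointly in }a.$$
The statistics $\psi(a)$ have the same limit.

(i) For $A=3$, we get $\mathbb P(\Pi=\{1,3\})\to\mathbb P(G_3-G_1<q<G_3-G_2)>0$.

(ii) For $A=2$, the variable $W$ is standard normal, so $q=\Phi^{-1}(0.95)$. Then
$$\mathbb P(1\in\Pi)\to\mathbb P(G_2-G_1\le q)=\Phi(q/\sqrt2).$$
The ideal critical value $d$ tends to $\sqrt2\,q$, the $0.95$-quantile of $\max(G_2-G_1,0)$. Hence $\mathbb P(1\in\Pi^\circ)\to0.95$. □
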